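# The Terminal Stage of Flow Matching: Sharp Rates, Terminal Velocities and Rectifiability

Claude

*Autonomous unpublished manuscript*

## Abstract

Flow matching (FM) generates samples by integrating an ODE whose vector field can be singular at the terminal time. Wan, Wang, Mishne and Wang proved that almost every trajectory converges at rate $O(\sigma^{\zeta/2})$ for each $\zeta<1$, where $\sigma$ is the noise-to-signal ratio. They assumed positive reach and a lower mass bound, and they conjectured the rate $O(\sigma)$ for smooth manifolds.

We determine the optimal universal rate. For every data distribution, almost every trajectory is within $(1+o(1))\,\sigma\sqrt{2\log\log(1/\sigma)}$ of its endpoint. This bound is attained, with its constant, by a distribution satisfying their assumptions. We then prove the conjecture for all rectifiable distributions, in a stronger form: almost every trajectory has a terminal velocity, which, given the endpoint, is a standard Gaussian vector in the normal space. Conversely, among distributions with positive lower and finite upper density, only the rectifiable ones have terminal velocities almost surely.

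## 1 Introduction

An FM model (Lipman et al., 2023; Albergo and Vanden-Eijnden, 2023; Liu et al., 2023) draws a Gaussian vector $x$ and transports it along
$$\frac{d}{dt}\Psi_t(x)=u_t(\Psi_t(x)),\qquad \Psi_0(x)=x,\qquad t\in[0,1).\tag{1}$$
The sample is the limit as $t\to1$. When the data distribution $p$ is concentrated on a thin set, $u_t$ blows up at that time, so standard ODE theory does not describe how the sample is approached.

The main theorem of Wan et al. (2025, Theorem 5.3) treats distributions with a finite second moment, a support of positive reach, and a locally uniform polynomial lower bound on the mass of small balls. It gives almost sure convergence at rate $O(\sigma_t^{\zeta/2})$ for every $\zeta<1$. For smooth positive densities on manifolds of bounded geometry, their Theorem 5.4 gives $O(\sqrt{\sigma_t})$, and they conjecture $O(\sigma_t)$. This leaves two questions. What is the best rate valid for all data? Which geometric property of the data produces a linear approach to the sample?

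**Our approach.** We study a trajectory relative to its own endpoint $a$, which is a $p$-typical point. An averaging argument shows that the trajectory visits a cone $\{\|x-a\|\le R\sigma\}$ at arbitrarily small noise levels. Inside the cone, the denoiser is governed by the blow-ups of $p$ at $a$. For rectifiable data, their deviations from a plane are square summable over scales, but need not be summable. We show that the first-order effect of these deviations on the trajectory is a divergence, and so cancels across scales.

**Contributions.**

1. For every $p$, we prove the rate $\sigma\sqrt{2\log\log(1/\sigma)}$ (Theorem 4.1). Neither the rate nor its constant can be improved, even under the assumptions of Wan et al. (Theorem 4.2).
2. On the rectifiable part of any $p$, we prove the expansion $\Psi_t=\alpha_t\Psi_1+\beta_tV+o(\beta_t)$ and identify the law of $V$ (Theorem 4.3 and Corollary 4.4). This settles the conjecture with no hypothesis on reach, curvature, moments or regularity of the density.
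3. Under density bounds, we show that the existence of $V$ characterizes rectifiability (Theorem 4.5).

Section 3 gives the dynamical results on which these theorems rest. All proofs are in the appendix.

## 2 Background and Related Work

**Notations.** We write $B_r(a)$ for a ball, $B_r=B_r(0)$, $d_E$ for the distance to a set $E$, and $\mathcal H^k$ for Hausdorff measure.

For an integer $0\le k\le d$, a Borel set is *$k$-rectifiable* if countably many $k$-dimensional $C^1$ submanifolds cover it up to an $\mathcal H^k$-null set. Using Lipschitz images of $\mathbb R^k$ gives the same notion. A measure is *$k$-rectifiable* if it is concentrated on such a set and is absolutely continuous with respect to $\mathcal H^k$. The cases $k=0$ and $k=d$ are the purely atomic and the absolutely continuous measures.

### 2.1 Background on Flow Matching

Let $X\sim p$ and $Z\sim p_{\rm prior}=\mathcal N(0,I_d)$ be independent. The schedules $\alpha_t,\beta_t$ are smooth and strictly monotone on $[0,1]$, with $\alpha_0=\beta_1=0$ and $\alpha_1=\beta_0=1$. Let $p_t$ be the law of $\alpha_tX+\beta_tZ$. For $0<t<1$, set
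$$u_t(x)=\mathbb E[\dot\alpha_tX+\dot\beta_tZ\mid\alpha_tX+\beta_tZ=x].$$
The posterior has Gaussian tails, so this is defined for every $p$.

**Noise-to-signal ratio.** Put $\sigma_t=\beta_t/\alpha_t$ and $q_\sigma=p*\mathcal N(0,\sigma^2I)$. The *denoiser* is $m_\sigma(x)=\mathbb E[X\mid X+\sigma Z=x]$. In the variable $x_{\sigma_t}=\Psi_t(x)/\alpha_t$, equation (1) becomes
$$\frac{dx_\sigma}{d\sigma}=v_\sigma(x_\sigma),\qquad v_\sigma(x)=\frac{x-m_\sigma(x)}{\sigma}=-\sigma\nabla\log q_\sigma(x)=\mathbb E[Z\mid X+\sigma Z=x];\tag{2}$$
see Wan et al. (2025, Propositions 2.1 and 2.2). Probabilities concerning trajectories refer to $x\sim p_{\rm prior}$. When the limit exists, we write $x_*=\lim_{\sigma\to0}x_\sigma=\Psi_1(x)$.

We state rates for $x_\sigma-x_*$, which does not depend on the schedule. Since
$$\Psi_t-\Psi_1=\alpha_t(x_{\sigma_t}-x_*)-(1-\alpha_t)x_*,$$
the rates transfer to $\Psi_t-\Psi_1$ whenever $1-\alpha_t=O(\beta_t)$, in particular when $\dot\beta_1\ne0$. Such a condition is needed already for a point mass away from the origin.

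### 2.2 Related Work

The map $\Psi_1$ is the heat flow map of Kim and Milman (2012). Its existence is now known beyond the setting of Wan et al. Chewi et al. (2026, Lemma 2.3) construct it as an $L^2$ limit for every $p$ with a finite second moment. It is also known that Jensen's inequality gives trajectories of finite length; see, for example, Pierret et al. (2026, Appendix A). Our Theorem 4.1 is an exponential version of that argument. Brosse and Dalalyan (2026b, Proposition 18) construct the flow between positive noise levels for arbitrary $p$.

For finitely supported data, the pathwise rate $O(\sigma)$ is in Wan et al. (2025). Liu and Zuazua (2025, 2026) and Biccari et al. (2026) refine that analysis, and show in particular that every trajectory converges for such data. Alieva et al. (2026) bound the distance from an approximate denoising process to a compact $C^2$ manifold. Small-noise limits of the score are studied by Brosse and Dalalyan (2026a) on manifolds with corners, and by Zhao and Ni (2026) through tangent measures. To our knowledge, the optimal universal pathwise rate and Theorems 4.3 and 4.5 are new.

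Our main external tools are the square function estimates of Tolsa (2015) and the Marstrand–Mattila rectifiability criterion. Theorem 4.5 is modeled on the theorem of Mattila and Preiss (1995) relating principal values of Riesz transforms to rectifiability. We borrow their strategy of passing to tangent measures.

## 3 Denoiser and ODE Dynamics

### 3.1 Well-posedness for Arbitrary Data

If $p$ has no mean, then $u_0$ is undefined. The singularity at $t=0$ is nevertheless integrable.

**Proposition 3.1.** *Let $p$ be any probability measure on $\mathbb R^d$. For every $x$, there is a unique continuous path on $[0,1)$ that starts at $x$ and solves (1) on $(0,1)$. The maps $\Psi_t$ are continuous and $(\Psi_t)_\#p_{\rm prior}=p_t$. In particular, $x_\sigma\sim q_\sigma$.*

### 3.2 Absorbing by Cones

Let $E$ be a $k$-rectifiable set with $p|_E\ll\mathcal H^k$. Nothing is assumed about $p$ outside $E$. The *blow-ups* of $p$ at $a$ are the measures
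$$\mu_\sigma(S)=\sigma^{-k}p(a+\sigma S).$$
Apply the Lebesgue–Besicovitch differentiation theorem on each submanifold covering $E$. For $p$-a.e. $a\in E$, it gives a number $\theta(a)\in(0,\infty)$ and a linear $k$-plane $T_a$ such that
$$\mu_\sigma\to\theta(a)\mathcal H^k|_{T_a}\ \text{ vaguely as }\sigma\to0,\qquad \mu_\sigma(B_\rho)\le C_a\rho^k\quad\text{for all }\sigma,\rho>0.\tag{3}$$
Let $\Pi_a$ be the orthogonal projection onto $T_a^\perp$. By (3), locally uniformly in $\xi$,
$$v_\sigma(a+\sigma\xi)=-\nabla\log U_\sigma(\xi)\longrightarrow\Pi_a\xi,\qquad U_\sigma(\xi):=\int e^{-\|w-\xi\|^2/2}\mu_\sigma(dw).\tag{4}$$

In the limiting dynamics, the normal component of $\xi=(x_\sigma-a)/\sigma$ is constant. No restoring force acts on it, so (4) alone allows small errors to accumulate without bound. The next theorem rules this out.

**Theorem 3.2 (Absorbing by cones).** *For $p$-a.e. $a\in E$, the following holds. If a solution of (2) satisfies $\liminf_{\sigma\to0}\|x_\sigma-a\|/\sigma<\infty$, then $v_\sigma(x_\sigma)$ converges as $\sigma\to0$.*

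The proof follows the trajectory toward increasing noise, where the tangential component contracts. It tracks the normal component in a frame that rotates with the approximating planes.

## 4 Terminal Trajectory Analysis

### 4.1 The Optimal Rate for General Data

Let $\mathcal L_\sigma=\int_0^\sigma\|v_s(x_s)\|\,ds$ be the length that remains to be traveled at noise level $\sigma$.

**Theorem 4.1 (Universal rate).** *Let $p$ be any probability measure on $\mathbb R^d$.*

1. *For all $\sigma,r>0$, we have $\mathbb P\big(\mathcal L_\sigma\ge\sigma(\sqrt d+r)\big)\le e^{-r^2/2}$. In particular, $\Psi_1$ exists a.e. and $(\Psi_1)_\#p_{\rm prior}=p$.*
2. *Almost surely,*
$$\limsup_{\sigma\to0}\frac{\|x_\sigma-x_*\|}{\sigma\sqrt{2\log\log(1/\sigma)}}\le1.\tag{5}$$

The iterated logarithm is necessary, although the only randomness is in the initial point.

**Theorem 4.2 (Sharpness).** *For every $d$, there is a probability measure $p$ for which equality holds in (5) almost surely. Its support is $[0,1]\times\{0\}^{d-1}$, and $p(B_r(a))\ge cr^3$ for all $a$ in the support and all $r\le1$.*

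This support is compact and convex, so $p$ satisfies Assumption 5.2 of Wan et al. (2025). Thus (5) is the optimal rate in their main theorem, and $O(\sigma)$ is false in that generality.

### 4.2 Terminal Velocities for Rectifiable Data

**Theorem 4.3 (Terminal velocity).** *Let $p$ be any probability measure, and let $E$ be a $k$-rectifiable set with $p|_E\ll\mathcal H^k$. Almost surely on $\{x_*\in E\}$, the limit $V=\lim_{\sigma\to0}dx_\sigma/d\sigma$ exists, and hence*
$$x_\sigma=x_*+\sigma V+o(\sigma).$$
*For $p$-a.e. $a\in E$, the conditional law of $V$ given $x_*=a$ is $\mathcal N(0,\Pi_a)$.*

**Corollary 4.4.** *Let $p$ be a mixture of rectifiable measures of possibly different dimensions, for example any distribution with a density on a $C^1$ submanifold. For a.e. $x$,*
$$\Psi_t(x)=\alpha_t\Psi_1(x)+\beta_tV(x)+o(\beta_t)\qquad(t\to1).$$
*If $\dot\beta_1\ne0$, then $\|\Psi_t(x)-\Psi_1(x)\|/\sigma_t$ has a finite limit. This limit is almost surely positive on the components of dimension less than $d$.*

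The rate conjectured by Wan et al. therefore holds, and it is exact in positive codimension.

### 4.3 Terminal Velocities Detect Rectifiability

**Theorem 4.5.** *Let $s\in[0,d]$ be real, and suppose that*
$$0<\liminf_{r\to0}\frac{p(B_r(a))}{r^s}\le\limsup_{r\to0}\frac{p(B_r(a))}{r^s}<\infty\qquad\text{for $p$-a.e. }a.\tag{6}$$
*Then $(x_\sigma-x_*)/\sigma$ converges almost surely if and only if $s$ is an integer and $p$ is $s$-rectifiable.*

## 5 Discussion

The terminal behavior of a typical trajectory depends on the small-scale structure of the measure, and the reach of the support does not determine it. The uniform measure on a segment and the measure of Theorem 4.2 have the same support but different rates. On a $k$-rectifiable component, $\|x_\sigma-x_*\|^2/\sigma^2$ converges to a $\chi^2_{d-k}$ variable independent of the sample. The last steps of a trajectory thus carry information about the local dimension.

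Our results concern the exact denoiser and almost every initial point. We do not know how far condition (6) can be weakened in Theorem 4.5, or how accurate a learned denoiser must be to preserve terminal velocities.

# Appendix

We write $L^2_*=L^2((0,1],d\sigma/\sigma)$. For functions of $(z,\sigma)\in\mathbb R^k\times(0,1]$, we use the scaled derivatives
$$D_0=\sigma\partial_\sigma,\qquad D_i=\sigma\partial_{z_i},\qquad D=(D_1,\dots,D_k).$$
Implicit constants may depend on the base point, the aperture of a cone and the order of a derivative. They never depend on $\sigma$.

## A Geometric Notions and Results

In this section $0<k<d$. Let $\Gamma=\gamma(\mathbb R^k)$, where $\gamma(z)=(z,A(z))$ and $A\in C^1_c(\mathbb R^k;\mathbb R^{d-k})$. Put
$$\tilde p=p+\gamma_\#(e^{-\|z\|}dz),$$
and let $\mu_\sigma,\tilde\mu_\sigma$ be the blow-ups of $p,\tilde p$ at $a\in\Gamma$. Let $\theta$ be the density of the absolutely continuous part of $p$ with respect to $\mathcal H^k|_\Gamma$. At $\mathcal H^k$-a.e. $a\in\Gamma$ with $\theta(a)>0$, both families of blow-ups satisfy (3), each with its own density, and $T_a$ is the tangent plane of $\Gamma$.

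### A.1 Square Summable Flatness

A *flat measure* is a measure $c\,\mathcal H^k|_L$ with $c\ge0$ and $L$ an affine $k$-plane. Define
$$\mathsf F_\rho(\mu,\nu)=\sup\Big\{\Big|\int\phi\,d(\mu-\nu)\Big|:\ \mathrm{Lip}(\phi)\le1,\ \operatorname{supp}\phi\subset\overline{B_\rho}\Big\},$$
$$\mathsf a_p(a,\sigma)=\inf_{\nu\text{ flat}}\mathsf F_1(\mu_\sigma,\nu),\qquad \mathsf b_p(a,\sigma)=\inf_L\|d_L\|_{L^2(B_1,\mu_\sigma)}.$$
The same definitions apply to any finite measure. We use two results of Tolsa (2015, Lemma 2.1 and Theorem 1.1).

- **(T1)** If $\mu$ is a finite Borel measure and $\Gamma$ is a Lipschitz $k$-graph, then $\mathsf a_\mu(a,\cdot)\in L^2_*$ for $\mathcal H^k$-a.e. $a\in\Gamma$.
- **(T2)** If $\mu$ is a finite $k$-rectifiable measure, then $\mathsf b_\mu(a,\cdot)\in L^2_*$ for $\mu$-a.e. $a$.

**Lemma A.1.** *For $\mathcal H^k$-a.e. $a\in\Gamma$, we have $\mathsf b_{\tilde p}(a,\cdot)\in L^2_*$.*

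*Proof.* Up to an $\mathcal H^k$-null set, $\Gamma$ is a countable union of compact sets $E'$ with $\tilde p|_{E'}\ll\mathcal H^k$. Fix one of them. Partition its complement into Whitney cubes whose diameters are at most their distances to $E'$. Replace the $\tilde p$-mass of each cube by the same mass spread uniformly on a $k$-disc in that cube.

The resulting measure $p'$ is finite and $k$-rectifiable. Mass at $y$ has moved by at most $d_{E'}(y)$, so for $a\in E'$,
$$\mathsf b_{\tilde p}(a,\sigma)^2\lesssim\mathsf b_{p'}(a,2\sigma)^2+\sigma^{-k-2}\int_{B_\sigma(a)}d_{E'}^2\,d\tilde p.$$
Since $\mathcal H^k|_{E'}\ll p'$, (T2) handles the first term. The integral of the second term against $\frac{d\sigma}\sigma\,d\mathcal H^k|_{E'}(a)$ is at most
$$\int_{y\notin E'} d_{E'}(y)^2\int_{E'}\|y-a\|^{-k-2}\,d\mathcal H^k(a)\,\tilde p(dy)\lesssim\tilde p(\mathbb R^d),$$
because $\mathcal H^k(\Gamma\cap B_r(y))\lesssim r^k$. ∎

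The Gaussian kernel has unbounded support, so we need one plane that works on all balls at once.

**Lemma A.2.** *For $\mathcal H^k$-a.e. $a\in\Gamma$ with $\theta(a)>0$, there are a bounded function $\varepsilon\in L^2_*$ with $\varepsilon(0+)=0$, and flat measures $\nu_\sigma=c_\sigma\mathcal H^k|_{L_\sigma}$ with $c_\sigma\asymp1$ and $L_\sigma\cap B_{1/2}\neq\emptyset$, such that*
$$\mathsf F_\rho(\mu_\sigma,\nu_\sigma)+\|d_{L_\sigma}\|_{L^2(B_\rho,\tilde\mu_\sigma)}\lesssim\rho^{k+2}\varepsilon(\sigma)\qquad(\rho\ge1,\ 0<\sigma\le1).\tag{7}$$

*Proof.* **Comparing flat measures.** Let $\Pi_L$ be the projection onto the normal space of $L$. Set
$$|L-L'|=\|\Pi_L-\Pi_{L'}\|+\|\mathrm{proj}_L0-\mathrm{proj}_{L'}0\|,\qquad|\nu-\nu'|=|c-c'|+|L-L'|.$$
Let $\phi_{L'}(w)=(1-\|w\|)_+\,d_{L'}(w)$. If $L$ meets $B_{1/2}$, then
$$|L-L'|\lesssim\int\phi_{L'}\,d\mathcal H^k|_L.\tag{8}$$
Indeed, the right side is a norm of the affine map $(\mathrm{id}-\mathrm{proj}_{L'})|_L$. It therefore controls the value of this map at $\mathrm{proj}_L0$ and its linear part. The linear part has norm $\|\Pi_L-\Pi_{L'}\|$, since the planes have equal dimension.

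For flat measures in a small neighborhood of $\nu_0=\theta(a)\mathcal H^k|_{T_a}$, we have
$$\mathsf F_{1/2}(\nu,\nu')\asymp\mathsf F_1(\nu,\nu')\asymp|\nu-\nu'|.\tag{9}$$
For the upper bound, write both planes as graphs over $T_a$. For the lower bound on $\mathsf F_1$, test first with $\phi_{L'}$ and then with $(1-\|w\|)_+$. Rescaling gives the bound for $\mathsf F_{1/2}$.

**One scale.** Let $\delta(\sigma)=\mathsf a_p(a,\sigma)+\mathsf b_{\tilde p}(a,\sigma)+\sigma$. By (T1), Lemma A.1 and (3), we may assume $\delta\in L^2_*$ and $\delta(0+)=0$. Choose $\nu_\sigma$ with $\mathsf F_1(\mu_\sigma,\nu_\sigma)\le\delta(\sigma)$. Then $\nu_\sigma\to\nu_0$.

Choose also $L'$ with $\|d_{L'}\|_{L^2(B_1,\tilde\mu_\sigma)}\le\delta(\sigma)$. For small $\sigma$ this plane meets $B_1$, so $\phi_{L'}$ is $3$-Lipschitz and $\int\phi_{L'}\,d\nu_\sigma\lesssim\delta(\sigma)$. By (8), $|L_\sigma-L'|\lesssim\delta(\sigma)$. Hence, for $\sigma$ at most some small $\sigma_0$,
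$$\mathcal D_\sigma(\nu_\sigma)\lesssim\delta(\sigma),\qquad\text{where }\ \mathcal D_\sigma(c\mathcal H^k|_L):=\mathsf F_1(\mu_\sigma,c\mathcal H^k|_L)+\|d_L\|_{L^2(B_1,\tilde\mu_\sigma)}.$$

For all $\sigma>\sigma_0$, redefine $\nu_\sigma=\nu_0$ and $\delta(\sigma)=1$. Set
$$\varepsilon(\sigma)=\sum_{i\ge0}2^{-i}\delta(2^i\sigma).$$
This function is bounded and tends to zero. It lies in $L^2_*$ because $\|\delta(2^i\cdot)\|_{L^2_*}\lesssim\sqrt{1+i}$.

**All scales.** For $\nu=c\mathcal H^k|_L$, write $\nu^{(j)}=c\mathcal H^k|_{2^{-j}L}$. This operation fixes $\nu_0$ and does not increase $|\nu-\nu'|$. If $2\sigma\le\sigma_0$, comparison with $\mu_{2\sigma}$ gives
$$\mathsf F_{1/2}(\nu_\sigma^{(1)},\nu_{2\sigma})\le\delta(\sigma)+\delta(2\sigma).$$
By (9) and the triangle inequality, whenever $2^j\sigma\le\sigma_0$,
$$|\nu_\sigma^{(j)}-\nu_{2^j\sigma}|\lesssim\sum_{i\le j}\delta(2^i\sigma)\le2^j\varepsilon(\sigma),\qquad\text{so}\qquad\mathcal D_{2^j\sigma}(\nu^{(j)}_\sigma)\lesssim2^j\varepsilon(\sigma).$$
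The last bound also holds when $2^j\sigma>\sigma_0$, because then its left side is bounded and $2^j\varepsilon(\sigma)\ge1$. By scaling, the left side of (7) at $\rho=2^j$ is at most $2^{j(k+1)}\mathcal D_{2^j\sigma}(\nu_\sigma^{(j)})$. ∎

### A.2 Cancellation Across Scales

The next lemma combines Plancherel's theorem with a localization familiar from the local area theorem (Stein, 1970, Chapter VII).

**Lemma A.3.** *Let $H$ be smooth on $\mathbb R^k\times(0,1]$, and set*
$$H^*(z,\sigma)=\sup_{\|z'-z\|\le\sigma}\big(|H|+\|DH\|+\|D^2H\|\big)(z',\sigma).$$
*For a.e. $z$ with $H^*(z,\cdot)\in L^2_*$, and for $1\le i\le k$, the integral $\int_r^1D_iH(z,\sigma)\frac{d\sigma}\sigma$ converges as $r\to0$.*

*Proof.* Let $E_1$ be a bounded measurable set on which $\|H^*(z,\cdot)\|_{L^2_*}$ is bounded. Let $E_2\subset E_1$ be compact, with $|E_1\cap B_r(z)|\ge|B_r|/2$ for all $z\in E_2$ and $r\le r_0$. By the density theorem, it suffices to prove convergence a.e. on each such $E_2$.

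Let $\chi(\cdot,\sigma)$ be the indicator of $\{d_{E_2}<\sigma/4\}$, smoothed by a mollifier supported in $B_{\sigma/8}$. Put $\tilde H=\chi H\mathbf 1_{\sigma\le r_0}$. Then $D_i\tilde H=D_iH$ on $E_2\times(0,r_0]$.

Every $z'$ in the support of $\tilde H(\cdot,\sigma)$ satisfies $|E_1\cap B_\sigma(z')|\gtrsim\sigma^k$. Therefore
$$\|D^j\tilde H(z',\sigma)\|^2\lesssim\sigma^{-k}\int_{E_1\cap B_\sigma(z')}H^*(z,\sigma)^2\,dz\qquad(j\le2).$$
Integrate in $z'$ and $\sigma$. By Plancherel's theorem in the first variable, the function
$$\kappa(\omega)^2:=\int_0^1(1+\sigma\|\omega\|)^4\,|\widehat{\tilde H}(\omega,\sigma)|^2\,\frac{d\sigma}\sigma$$
is integrable on $\mathbb R^k$.

Let $I_r=\int_r^1D_i\tilde H\frac{d\sigma}\sigma$ and $\psi(t)=\min(t,1/t)$. For $r<r'$, Cauchy–Schwarz gives
$$|\hat I_r-\hat I_{r'}|(\omega)\le\kappa(\omega)\Big(\int_r^{r'}\psi(\sigma\|\omega\|)^2\,\frac{d\sigma}\sigma\Big)^{1/2}.\tag{10}$$
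Thus $I_r$ converges in $L^2(\mathbb R^k)$ to some $I_0$. Put $J_r=I_r-I_0*\mathcal N(0,r^2I)$. Then
$$\hat J_r=(1-e^{-r^2\|\omega\|^2/2})\hat I_r-e^{-r^2\|\omega\|^2/2}(\hat I_0-\hat I_r),$$
and (10) yields $|\hat J_r|\lesssim\psi(r\|\omega\|)\kappa(\omega)$. So $J\in L^2(dz\,dr/r)$. By Plancherel's theorem, the same holds for
$$r\partial_rJ_r=-D_i\tilde H(\cdot,r)-r^2\Delta\big(I_0*\mathcal N(0,r^2I)\big).$$
For a.e. $z$, therefore, $J_r(z)$ is an $H^1$ function of $\log r$ on a half-line, and so tends to zero as $r\to0$. Finally, $I_0*\mathcal N(0,r^2I)\to I_0$ almost everywhere. ∎

## B Denoiser Analysis Near a Graph

We keep the setting of Appendix A. We call $z$ *good* if Lemma A.2 holds at $a=\gamma(z)$.

Let $x=a+\sigma\xi$ with $\|\xi\|\le R$ and $\sigma\le1$. In the variable $w=(y-a)/\sigma$, the posterior at $x$ is
$$\eta(dw)=U_\sigma(\xi)^{-1}e^{-\|w-\xi\|^2/2}\mu_\sigma(dw)\lesssim e^{-\|w\|^2/4}\mu_\sigma(dw).\tag{11}$$
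Differentiation shows that $\nabla m_\sigma(x)$ is the covariance of $\eta$, and that $\sigma\nabla^2m_\sigma(x)$ is its third central moment. From $m_\sigma=x+\sigma^2\nabla\log q_\sigma$ and $\partial_\sigma q_\sigma=\sigma\Delta q_\sigma$, we also get
$$\partial_\sigma m_\sigma=\sigma\Delta m_\sigma-2(\nabla m_\sigma)v_\sigma.\tag{12}$$

Let $\gamma_\sigma=\gamma*\mathcal N(0,\sigma^2I_k)$, so that $\partial_\sigma\gamma_\sigma=\sigma\Delta\gamma_\sigma$. Let $(g^{ij})$ be the inverse of the Gram matrix of the vectors $\partial_i\gamma_\sigma$. Define on $\mathbb R^k\times(0,1]$:
$$P=\sum_{i,j}g^{ij}\,\partial_i\gamma_\sigma\,\partial_j\gamma_\sigma^{\top},\qquad\Pi=I-P,\qquad S_{ij}=\sigma\,\partial_i\partial_j\gamma_\sigma,$$
$$h=v_\sigma(\gamma_\sigma),\qquad f=h-\partial_\sigma\gamma_\sigma=h-\sum_iS_{ii}.$$
Thus $P$ and $\Pi$ are the tangent and normal projections of the smoothed graph. Following Kato (1950), define a moving frame $Q$ by
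$$D_0Q=\Lambda Q,\qquad\Lambda=(D_0P)P-P(D_0P),\qquad Q(z,1)=I.$$
Since $\Lambda$ is skew-symmetric, $Q$ is orthogonal. All these functions are smooth, and none depends on a choice of base point.

### B.1 First and Second Order Estimates

**Lemma B.1.** *Let $z$ be good. For every $j\ge0$,*
$$\|D^jh(z',\sigma)\|+\|D^jS(z',\sigma)\|\lesssim\varepsilon(\sigma)\qquad\text{when }\|z'-z\|\le\sigma.\tag{13}$$
*For $\|x-a\|\le R\sigma$, with $P$ and $\Pi$ evaluated at $(z,\sigma)$,*
$$\|\nabla m_\sigma(x)-P\|\lesssim\varepsilon,\qquad\|\Pi\,\nabla m_\sigma(x)\,\Pi\|+\|\sigma\nabla^2m_\sigma(x)[\Pi\,\cdot,\Pi\,\cdot]\|\lesssim\varepsilon^2.\tag{14}$$

*Proof.* Let $L=L_\sigma$ and $\ell=\mathrm{id}-\mathrm{proj}_{L}$. Split the Gaussian kernel and its derivatives by a smooth partition of unity on dyadic annuli, and apply (7) to each piece. This shows that
$$U_\sigma-c_\sigma(2\pi)^{k/2}e^{-\|\ell\|^2/2}=O(\varepsilon)$$
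in every $C^j(B_R)$. Both functions in this difference are bounded below on $B_R$. Taking logarithmic gradients gives the first estimate below, and summing (7) over annuli gives the second, for each $c>0$:
$$\|v_\sigma(a+\sigma\,\cdot)-\ell\|_{C^j(B_R)}\lesssim\varepsilon,\qquad\int\|\ell(w)\|^2e^{-c\|w\|^2}\tilde\mu_\sigma(dw)\lesssim\varepsilon^2.\tag{15}$$

Put $G(u)=(\gamma(z+\sigma u)-a)/\sigma$ and $\bar G=G*\mathcal N(0,I)$, so that $\bar G(u)=(\gamma_\sigma(z+\sigma u)-a)/\sigma$. Since $\|G(u)\|\lesssim\|u\|$, the map $\bar G$ is bounded in every $C^j(B_1)$. Moreover, $\tilde\mu_\sigma\ge G_\#(e^{-\|z\|-\|u\|}du)$. By Cauchy–Schwarz and (15) with $c$ small,
$$\|\ell\circ\bar G\|_{C^j(B_1)}=\|(\ell\circ G)*\mathcal N(0,I)\|_{C^j(B_1)}\lesssim\varepsilon.\tag{16}$$
Since $h(z+\sigma u,\sigma)=v_\sigma(a+\sigma\bar G(u))$, estimates (15) and (16) give (13) for $h$.

The first derivative in (16) gives $\|\Pi_L\nabla\gamma_\sigma(z)\|\lesssim\varepsilon$. All singular values of $\nabla\gamma_\sigma$ are at least $1$, so $\|\Pi_L-\Pi\|\lesssim\varepsilon$. The higher derivatives in (16) then give $\|\Pi D^jS\|\lesssim\varepsilon$. The vectors in $D^jS$ lie in $\{0\}\times\mathbb R^{d-k}$, where $\|\Pi e\|\gtrsim\|e\|$ because $\nabla A$ is bounded. This completes (13).

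By (15), $\nabla m_\sigma(x)=I-\Pi_L+O(\varepsilon)=P+O(\varepsilon)$. Finally, if $\bar w$ is the mean of $\eta$, then
$$\|\Pi(w-\bar w)\|\le\|\ell(w)\|+\int\|\ell\|\,d\eta+C\varepsilon\|w-\bar w\|.$$
By (11) and (15), it follows that $\int\|\Pi(w-\bar w)\|^2(1+\|w-\bar w\|)\,d\eta\lesssim\varepsilon^2$. This proves (14). ∎

### B.2 Convergence of the Frame and the Drift

**Lemma B.2.** *For a.e. good $z$, both $Q(z,\sigma)$ and $\int_\sigma^1(Q^\top\Pi f)(z,s)\frac{ds}s$ converge as $\sigma\to0$.*

*Proof.* **Step 1: divergence form.** The heat equation for $\gamma_\sigma$ gives
$$D_0\,\partial_i\gamma_\sigma=\sum_{j=1}^kD_jS_{ij},\qquad S=D_0S-\sum_{j=1}^kD_j^2S.\tag{17}$$
Evaluate derivatives of $m_\sigma$ at $\gamma_\sigma(z)$, and write $\Sigma=\nabla m_\sigma$. By (12),
$$D_0h=-f-\sigma\Delta m_\sigma+\Sigma\,(2h-\partial_\sigma\gamma_\sigma).$$
Differentiating $m_\sigma(\gamma_\sigma)=\gamma_\sigma-\sigma h$ twice in $z$ gives
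$$\sigma\nabla^2m_\sigma[\partial_i\gamma_\sigma,\partial_j\gamma_\sigma]=S_{ij}-D_iD_jh-\Sigma S_{ij}.$$
Contracting this with $g^{ij}$ gives the tangential part of the trace $\sigma\Delta m_\sigma$. By (14), the normal part of the trace is $O(\varepsilon^2)$, and $\Pi\Sigma=O(\varepsilon)$. Together with (13), this yields at $(z,\sigma)$
$$\Pi f=-\Pi D_0h+\sum_{i,j}g^{ij}\,\Pi\,(D_iD_jh-S_{ij})+O(\varepsilon^2).\tag{18}$$

By (17) and (18), each entry of $D_0Q$ and of $Q^\top\Pi f$ is, up to $O(\varepsilon^2)$, a finite sum of terms
$$\Theta\,D_i\Phi,\qquad 0\le i\le k.$$
Here $\Theta$ is a fixed smooth function of the bounded pair $(\nabla\gamma_\sigma,Q)$, and $\Phi$ is an entry of $h$, $Dh$, $S$ or $DS$. It remains to show that each such term has a convergent integral against $d\sigma/\sigma$.

**Step 2: the coefficients.** In the cone $\|z'-z\|\le\sigma$, estimates (13) and (17) give $\|D^j\Lambda\|\lesssim\varepsilon$. Variation of constants gives
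$$\partial_iQ(z',\sigma)=-Q(z',\sigma)\int_\sigma^1\big(Q^\top(\partial_i\Lambda)Q\big)(z',s)\,\frac{ds}s.$$
The segment of integration stays in the cone. Hence
$$\|DQ\|\lesssim\bar\varepsilon(\sigma):=\sigma\int_\sigma^1\varepsilon(s)\,\frac{ds}{s^2}.$$
In the variable $\log\sigma$, the function $\bar\varepsilon$ is a convolution of $\varepsilon$ with an integrable kernel. It is therefore bounded and lies in $L^2_*$. Differentiating the formula for $\partial_iQ$ once more gives $\|D^2Q\|\lesssim1$. Consequently, in the cone,
$$|D_0\Theta|+\|D\Theta\|\lesssim\varepsilon+\bar\varepsilon,\qquad|\Theta|+\|D^2\Theta\|\lesssim1.$$

**Step 3: integration by parts.** Write $\Theta D_i\Phi=D_i(\Theta\Phi)-\Phi D_i\Theta$. The last term is $O(\varepsilon^2+\varepsilon\bar\varepsilon)$, so it is absolutely integrable.

For $i=0$, the integral of $D_0(\Theta\Phi)$ converges because $\Theta\Phi\to0$. For $i\ge1$, the function $H=\Theta\Phi$ satisfies $H^*(z,\cdot)\lesssim\varepsilon$ at every good $z$, and Lemma A.3 applies. ∎

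## C Proofs in Section 3

### C.1 Proof of Proposition 3.1

Jensen's inequality under the posterior gives
$$e^{\|v_\sigma(x)\|^2/2}\le\Big(\int e^{-\|x-y\|^2/2\sigma^2}p(dy)\Big)^{-1}.$$
If $p(B_{r_0})\ge1/2$, it follows that $\|v_\sigma(x)\|\le(\|x\|+r_0)/\sigma+2$. So the smooth field $v$ generates global diffeomorphisms between positive noise levels. Since $\partial_\sigma q_\sigma+\nabla\cdot(q_\sigma v_\sigma)=0$, Liouville's formula shows that they transport the densities $q_\sigma$.

Near $t=0$, use the variables $s=\alpha_t/\beta_t$ and $y=\Psi_t/\beta_t$. Equation (1) becomes $\dot y=\dot s\,b_s(y)$, where
$$b_s(y)=\frac{\int w\,e^{s\langle w,y\rangle-s^2\|w\|^2/2}\,p(dw)}{\int e^{s\langle w,y\rangle-s^2\|w\|^2/2}\,p(dw)}.$$
For $\|y\|\le R$ and $0<s\le1$, the denominator is bounded below, and
$$\|b_s(y)\|+\|\nabla b_s(y)\|\le C_R\int(\|w\|+s\|w\|^2)\,e^{-s^2\|w\|^2/4}\,p(dw).$$
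The integral of the right side over $s>0$ is at most $C_R(\sqrt\pi+2)$.

Picard iteration and Grönwall's inequality with this integrable bound give local existence, uniqueness and continuous dependence from $t=0$. The first paragraph extends the solution to $[0,1)$. Grönwall's inequality also shows that the flow from $t_0$ to $t$ converges locally uniformly to $\Psi_t$ as $t_0\to0$. This flow sends $p_{t_0}$ to $p_t$, and $p_{t_0}\to p_{\rm prior}$ weakly. Hence $(\Psi_t)_\#p_{\rm prior}=p_t$. ∎

### C.2 Proof of Theorem 3.2

**The cases $k=d$ and $k=0$.** Let $a$ satisfy (3), and put $\xi=(x_\sigma-a)/\sigma$. Suppose $\|\xi(\sigma_n)\|\le R_0$ along a sequence $\sigma_n\to0$. With $\eta$ as in (11),
$$D_0\xi=v_\sigma(x_\sigma)-\xi=-\int w\,d\eta.$$

If $k=d$, then (4) gives $\langle D_0\xi,\xi\rangle<0$ whenever $\|\xi\|=R_0+1$ and $\sigma$ is small. Integrating upward from each $\sigma_n$ shows that $\xi$ is bounded near $\sigma=0$. Then $v_\sigma(x_\sigma)\to0$ by (4).

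If $k=0$, then $\|D_0\xi\|\lesssim\int\|w\|e^{-\|w\|^2/4}d\mu_\sigma$ as long as $\|\xi\|\le R_0+1$. By Fubini's theorem, this bound is integrable against $d\sigma/\sigma$. Integrating upward from $\sigma_n$ shows that $\xi$ is bounded near zero, and then that it converges. By (4), $v_\sigma(x_\sigma)$ converges too.

**The case $0<k<d$.** Up to a $p$-null set, $E$ is covered by countably many rotated graphs of the kind used in Appendix A. On each of them, $\theta>0$ holds $p|_E$-a.e., and $\mathcal H^k$-null sets are $p|_E$-null. So we may assume $a=\gamma(z)$, where $z$ is good and satisfies Lemma B.2.

Put $\zeta=(x_\sigma-\gamma_\sigma(z))/\sigma$. Since $\|\gamma_\sigma(z)-a\|\lesssim\sigma$, there are $R_0$ and $\sigma_n\to0$ with $\|\zeta(\sigma_n)\|\le R_0$. Let $\bar\Sigma$ be the average of $\nabla m_\sigma$ over the segment from $\gamma_\sigma(z)$ to $x_\sigma$. Then
$$v_\sigma(x_\sigma)=h+\zeta-\bar\Sigma\zeta,\qquad D_0\zeta=f-\bar\Sigma\zeta.\tag{19}$$
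Set $R=2R_0+3$, and consider any interval $[\sigma',\sigma'']\subset(0,1]$ on which $\|\zeta\|\le R$. The constants below do not depend on this interval.

*Tangential part.* Lemma B.1 and (19) give $D_0(P\zeta)=-P\zeta+O(\varepsilon)$. Therefore
$$\|P\zeta(\sigma)\|\le\frac{\sigma'}\sigma\|\zeta(\sigma')\|+C\hat\varepsilon(\sigma),\qquad\hat\varepsilon(\sigma):=\frac1\sigma\int_0^\sigma\varepsilon(s)\,ds.\tag{20}$$
The function $\hat\varepsilon$ tends to zero, and it lies in $L^2_*$ for the same reason as $\bar\varepsilon$. Thus $\int_{\sigma'}^{\sigma''}\|P\zeta\|^2\frac{d\sigma}\sigma\le C$.

*Normal part.* Differentiating $P^2=P$ gives $D_0P=P(D_0P)\Pi+\Pi(D_0P)P$. The definition of $Q$ then gives $D_0(Q^\top\Pi)=-Q^\top\Pi(D_0P)P$. By (14) and (19),
$$\begin{aligned}D_0(Q^\top\Pi\zeta)&=Q^\top\Pi f-Q^\top\Pi\bar\Sigma\Pi\zeta-Q^\top\Pi(\bar\Sigma+D_0P)P\zeta\\&=Q^\top\Pi f+O(\varepsilon^2+\varepsilon\|P\zeta\|).\end{aligned}$$
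By Lemma B.2 and Cauchy–Schwarz,
$$\operatorname*{osc}_{[\sigma',\sigma'']}Q^\top\Pi\zeta\le\omega(\sigma''),\tag{21}$$
where $\omega$ is a fixed nondecreasing function with $\omega(0+)=0$.

*Conclusion.* Choose $\bar\sigma$ so that $\omega\le1$ on $(0,\bar\sigma]$ and the term $C\hat\varepsilon$ in (20) is at most $1$ there. Start at $\sigma_n<\bar\sigma$ and let $\sigma$ increase toward $\bar\sigma$. As long as $\|\zeta\|\le R$, estimates (20) and (21) give $\|\zeta\|\le2R_0+2<R$. So $\|\zeta\|\le R$ on $[\sigma_n,\bar\sigma]$ for all large $n$, and hence on $(0,\bar\sigma]$.

Letting $\sigma'\to0$ in (20) gives $P\zeta\to0$. By (21), $Q^\top\Pi\zeta$ converges. Since $Q$ converges, so does $\Pi\zeta$. Finally, (19) gives $v_\sigma(x_\sigma)=\Pi\zeta+O(\varepsilon)$. ∎

## D Proofs in Section 4

### D.1 Proof of Theorem 4.1

Since $x_s\sim q_s$, the vector $v_s(x_s)$ has the law of $\mathbb E[Z\mid X+sZ]$. Apply Jensen's inequality twice, and then Gaussian concentration for $\|Z\|$. For $\lambda>0$, this gives
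$$\mathbb E\,e^{\lambda\mathcal L_\sigma/\sigma}\le\frac1\sigma\int_0^\sigma\mathbb E\,e^{\lambda\|v_s(x_s)\|}\,ds\le\mathbb E\,e^{\lambda\|Z\|}\le e^{\lambda\sqrt d+\lambda^2/2}.$$
Markov's inequality with $\lambda=r$ gives the tail bound. So the length is almost surely finite and $x_*$ exists. Its law is the weak limit $p$ of $q_\sigma$.

Fix $\rho\in(0,1)$ and $\delta>0$. By the Borel–Cantelli lemma, almost surely
$$\mathcal L_{\rho^n}\le\rho^n\big(\sqrt d+\sqrt{2(1+\delta)\log n}\big)$$
for all large $n$. For $\rho^{n+1}<\sigma\le\rho^n$, we have $\|x_\sigma-x_*\|\le\mathcal L_{\rho^n}$ and $\log\log(1/\sigma)=\log n+O(1)$. The upper limit in (5) is thus at most $\sqrt{1+\delta}/\rho$. Let $\delta\to0$ and $\rho\to1$ along sequences. ∎

### D.2 Proof of Theorem 4.2

For data on the first axis, the first coordinate of (2) solves the one-dimensional equation. By Theorem 4.1, it therefore suffices to prove the lower bound for $d=1$.

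**The measure.** Let $N\ge0$ be a random integer with $\mathbb P(N\ge n)=4^{-n}$. Given $N$, take independent digits $\omega_i$, uniform on $\{0,1,2\}$ for $i\le N$ and uniform on $\{0,2\}$ for $i>N$. Let $p$ be the law of $\sum_{i\ge1}\omega_i3^{-i}$.

Every triadic interval of length $3^{-n}$ in $[0,1]$ has mass between $12^{-n}$ and $2^{-n}$. So $p$ has no atoms, has support $[0,1]$, and satisfies the stated lower mass bound. We use two further estimates for such intervals:

- If the $n$-th digit is $1$, the mass is at most $4^{-n}$.
- If no digit after position $N_0\le n$ is $1$, the mass is at least $c(N_0)2^{-n}$, with $c(N_0)>0$.

**Typical points.** For $p$-a.e. $a$, only finitely many digits equal $1$, and for infinitely many $n$,
$$(\omega_n,\omega_{n+1},\dots,\omega_{n+j})=(0,2,\dots,2),\qquad j=\lfloor\log_2n\rfloor.\tag{22}$$
To see this, condition on $N$. The range $[2^j,2^{j+1})$ contains $\lfloor2^j/(j+1)\rfloor$ disjoint blocks of length $j+1$. For large $j$, each shows the pattern with probability $2^{-j-1}$, independently. These probabilities have an infinite sum, so the second Borel–Cantelli lemma applies.

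**The trajectory.** Let $F$ and $F_\sigma$ be the distribution functions of $p$ and $q_\sigma$. Along (2),
$$\frac d{d\sigma}F_\sigma(x_\sigma)=\sigma q_\sigma'(x_\sigma)+q_\sigma(x_\sigma) v_\sigma(x_\sigma)=0.$$
Since $F_\sigma\to F$ uniformly, $F_\sigma(x_\sigma)=F(x_*)$. Almost surely, $a=x_*$ is typical in the above sense.

Take a large $n$ satisfying (22). Let $e$ be the right endpoint of the triadic interval of length $3^{-n}$ containing $a$. Fix $\delta\in(0,1)$, and set
$$i=\lceil\log_3j\rceil,\qquad\sigma=3^{-n-i},\qquad r=\sqrt{2(1-\delta)\log n}.$$
The mass estimates give, with $c=c(a)>0$,
$$p([a,e])\le\frac{2\cdot2^{-n}}n,\qquad p([e,e+3^{-n}])\le4^{-n},\qquad p([e-\sigma,e])\ge\frac{c\,2^{-n}}j.$$
For $l\ge1$, the interval $[e+l3^{-n},e+(l+1)3^{-n}]$ has mass at most $2^{-n}$, and lies at distance at least $lj\sigma$ from $e$. With $\mathcal T(r)=\mathbb P(Z>r)$, we obtain
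$$\begin{aligned}F_\sigma(e+r\sigma)-F(a)&=p([a,e])+\mathbb P(X>e,\ X+\sigma Z\le e+r\sigma)-\mathbb P(X\le e,\ X+\sigma Z>e+r\sigma)\\&\le2^{-n}\Big(\frac2n+2^{-n}+\sum_{l\ge1}\mathcal T(lj-r)-\frac cj\,\mathcal T(r+1)\Big).\end{aligned}$$
For large $n$ we have $r\le j/2$, so the sum is $O(e^{-j^2/8})=o(1/n)$. The subtracted term is $n^{-1+\delta+o(1)}$. The right side is therefore negative, and $x_\sigma>e+r\sigma\ge a+r\sigma$.

Since $\log\log(1/\sigma)=\log n+O(1)$, the upper limit in (5) is at least $\sqrt{1-\delta}$. Let $\delta\to0$. ∎

### D.3 Proofs of Theorem 4.3 and Corollary 4.4

By Theorem 4.1, $\mathbb E\|x_\sigma-x_*\|/\sigma$ is bounded. Fatou's lemma gives $\liminf_{\sigma\to0}\|x_\sigma-x_*\|/\sigma<\infty$ almost surely. Since $x_*\sim p$, Theorem 3.2 applies with $a=x_*$, almost surely on $\{x_*\in E\}$. This proves that $V$ exists.

Let $\phi$ and $\psi$ be bounded and continuous. The vectors $x_\sigma$ and $X+\sigma Z$ have the same law, and they converge to $x_*$ and $X$ respectively. Hence
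$$\mathbb E\big[\phi(x_*)\psi(v_\sigma(x_\sigma))\big]-\mathbb E\big[\phi(X)\psi(v_\sigma(X+\sigma Z))\big]\longrightarrow0.$$
Both terms are bounded by $\|\psi\|_\infty\|\phi\|_{L^1(p)}$, so this extends to all $\phi\in L^1(p)$. For $\phi$ vanishing outside $E$, equation (4) and dominated convergence give
$$\mathbb E[\phi(x_*)\psi(V)]=\mathbb E[\phi(X)\psi(\Pi_XZ)].$$
This identifies the conditional law of $V$ and proves the theorem.

For the corollary, let the $k$-rectifiable set $E_k$ carry the $k$-dimensional component of $p$. Apply the theorem to each set $E_k\setminus\bigcup_{j<k}E_j$, and multiply the expansion by $\alpha_t$. If $\dot\beta_1\ne0$, then
$$\frac{\Psi_t-\Psi_1}{\sigma_t}\longrightarrow V+\frac{\dot\alpha_1}{\dot\beta_1}\Psi_1.$$
For $k<d$, the conditional law of $V$ given $\Psi_1$ has no atoms, so this limit is almost surely nonzero. ∎

### D.4 Proof of Theorem 4.5

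Rectifiability implies convergence by Theorem 4.3. For the converse, condition (6) already makes $p$ purely atomic if $s=0$, and absolutely continuous if $s=d$. So assume $0<s<d$, and normalize blow-ups by $\sigma^{-s}$.

We use the Marstrand–Mattila criterion (Mattila, 1995, Chapter 16; De Lellis, 2008, Theorem 5.1):

> Suppose (6) holds with $s$ an integer. Suppose also that, at $p$-a.e. point, every vague limit of blow-ups has the form $c\,\mathcal H^s|_L$ for a linear $s$-plane $L$, which may depend on the limit. Then $p$ is $s$-rectifiable.

**Step 1: choice of the point.** By Egorov's theorem, there are compact sets $G_l$ of initial points, covering almost all of $\mathbb R^d$, on which $(x_\sigma-x_*)/\sigma$ converges uniformly to a limit of norm at most $l$. Write $(\Psi_1)_\#(p_{\rm prior}|_{G_l})=g_l\,p$. Then $p$-a.e. $a$ satisfies (6) and is a $p$-Lebesgue point of some $g_l$ with $g_l(a)>0$. Fix such $a$ and $l$.

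Let $\mu_{\sigma_n}\to\nu$ vaguely, with $\sigma_n\to0$. By (6), $\mu_\sigma(B_\rho)\lesssim\rho^s$ and $\nu(B_\rho)\asymp\rho^s$ for all $\rho>0$. Define $q^\nu_\tau$, $m^\nu_\tau$ and $v^\nu_\tau$ by the Gaussian integrals of Section 2.1, with $\nu$ in place of $p$. The growth bound gives
$$v_{\tau\sigma_n}(a+\sigma_n\xi)\to v^\nu_\tau(\xi)$$
locally uniformly in $(\xi,\tau)\in\mathbb R^d\times(0,\infty)$.

**Step 2: the flow of $\nu$ is straight.** Consider the trajectories that start in $G_l$ and satisfy $\|x_*-a\|\le\sigma_n$. By the choice of $a$, they have probability at least $c\sigma_n^s$ for large $n$. Let $A_n$ be the set of their rescaled positions $(x_{\sigma_n}-a)/\sigma_n$. This set is compact, and it lies in $B_{l+2}$ for large $n$.

The growth bound gives $q_{\sigma_n}(a+\sigma_nA_n)\lesssim\sigma_n^s|A_n|$. So the volumes $|A_n|$ are bounded below, and $A_\infty=\limsup_nA_n$ has positive Lebesgue measure.

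Fix $\xi\in A_\infty$. For infinitely many $n$, one of these trajectories has a rescaling $\tau\mapsto(x_{\tau\sigma_n}-a)/\sigma_n$ that passes through $\xi$ at $\tau=1$. By uniform convergence on $G_l$, a subsequence of these paths converges locally uniformly to an affine path. By Step 1, the limit solves $dy/d\tau=v^\nu_\tau(y)$. With $W=v_1^\nu$, this means
$$v^\nu_\tau(Y_\tau(\xi))=W(\xi)\quad(\tau>0),\qquad Y_\tau(\xi):=\xi+(\tau-1)W(\xi)=m_1^\nu(\xi)+\tau W(\xi).\tag{23}$$
Both sides of the first identity are real analytic in $\xi$. They agree on a set of positive measure, so (23) holds for every $\xi$.

**Step 3: a straight flow forces flatness.** The support of $\nu$ contains $0$. Let $L$ be its linear span. On $L$, the field $v^\nu_\tau$ is the field of $\nu$ regarded as a measure on $L$. From now on we take densities and derivatives within $L$. The covariance $\nabla m_1^\nu$ is then positive definite.

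By (23), $Y_\tau$ is the flow from noise level $1$ to noise level $\tau$. Liouville's formula gives $q^\nu_\tau(Y_\tau)\det\nabla Y_\tau=q_1^\nu$. Taking logarithmic gradients and using (23), we find
$$-\frac1\tau(\nabla Y_\tau)^\top W=\nabla\log q^\nu_1-\nabla\log\det\nabla Y_\tau.$$
Fix $\xi\in L$ and let $\tau\to0$. The matrix $\nabla Y_\tau$ tends to the invertible matrix $\nabla m_1^\nu$, and the right side stays bounded. Hence $W(\xi)=0$.

So $q^\nu_1$ is constant on $L$. The measure $\nu$ is tempered, and the Fourier transform of the Gaussian has no zeros, so $\nu$ is a multiple of Lebesgue measure on $L$. The relation $\nu(B_\rho)\asymp\rho^s$ forces $s=\dim L$. The Marstrand–Mattila criterion now shows that $p$ is $s$-rectifiable. ∎
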